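# A short proof of Gutiérrez's semilocal convergence theorem for Newton's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutiérrez proved that Newton's method converges to a locally unique solution of $F(x)=0$ in Banach spaces when $F''$ satisfies a Lipschitz condition centred at the starting point and an associated cubic has a positive root. We give a self-contained proof made of one induction and one inequality. The induction bounds the residual by the cubic, evaluated at the length of the path already travelled, so no majorizing sequence has to be constructed. The inequality gives uniqueness for simple and double roots at once. Solutions are understood in the closure of the convex domain where the hypotheses hold, with $F$ extended by continuity. The same argument covers Hölder conditions and yields the usual error bound.

*Keywords:* Newton's method; Banach spaces; Semilocal convergence; Majorant function; Uniqueness of solution

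*AMS classification:* 47H10, 65J15

## 1. Introduction

Consider an operator $F$ between Banach spaces $X$ and $Y$ that has two Fréchet derivatives on an open convex set $\Omega_0\subseteq X$. Fix a point $x_0\in\Omega_0$ at which $F'(x_0)$ has a bounded inverse $\Gamma_0$. To solve

$$F(x)=0, \tag{1.1}$$

Newton's method produces the points

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\quad n\geqslant 0. \tag{1.2}$$

The classical Kantorovich theorem [7] compares $F$ with a quadratic polynomial. Huang [6] used a cubic instead, for operators with a Lipschitz second derivative. Gutiérrez [5, Theorem 2.3] then obtained convergence and uniqueness from the centred condition

$$\|\Gamma_0(F''(x)-F''(x_0))\|\leqslant k\|x-x_0\|,\quad x\in\Omega_0. \tag{1.3}$$

His proof integrates the derivative of the Newton map along each step, and it refers to Huang's technique for uniqueness.

The result can also be reached through general majorant functions; see [2, 3, 7, 9] and the concise account in [8]. The simplest argument we know is that of Ferreira and Svaiter, given for general majorants in [3] and for the quadratic one in [4]. After the basic Taylor estimates, the proof in [4] has four stages. It studies the Newton sequence of the majorant, compares it with (1.2) by induction, proves uniqueness in the small ball by a second induction, and excludes solutions from the surrounding annulus.

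Our proof omits the first stage and replaces the last two by a single inequality. Its ingredients are classical. Bounding the residual by the majorant belongs to Kantorovich's method and defines the invariant sets of [4]; our induction step is adapted from [4, Lemma 7]. Averaging $F'$ over a segment is a familiar way to compare two solutions and to obtain a posteriori error bounds (on such bounds, see [10]). What we contribute is the way these are used: the majorant is evaluated at the actual length of the path, and the average is taken between an iterate and an arbitrary solution.

Section 2 contains the proof, followed by the error bound and the extension to Hölder conditions. Section 3 gives two examples and compares the proofs.

## 2. Main results

We write $B(x_0;r)$ and $\overline{B(x_0;r)}$ for the open and closed balls. As in [5], we assume (1.3) together with

$$\|\Gamma_0F(x_0)\|\leqslant a,\qquad \|\Gamma_0F''(x_0)\|\leqslant b, \tag{2.1}$$

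where $a,k>0$ and $b\geqslant0$, and we put

$$p(t)=a-t+\frac b2t^2+\frac k6t^3,\qquad m=\frac{2}{b+\sqrt{b^2+2k}}.$$

On $[0,\infty)$ the function $p$ is strictly convex, with its minimum at $m$. If $p(m)\leqslant0$, it has positive roots $r_1\leqslant m\leqslant r_2$, and

$$p>0\ \text{ and }\ p'<0\ \text{ on }[0,r_1),\qquad p<0\ \text{ on }(r_1,r_2). \tag{2.2}$$

The operator $G=\Gamma_0F$ has the same zeros and the same Newton iterates as $F$. By (1.3) and (2.1),

$$G'(x_0)=I,\qquad \|G(x_0)\|\leqslant p(0),\qquad \|G''(x)\|\leqslant p''(\|x-x_0\|)\quad (x\in\Omega_0). \tag{2.3}$$

Two textbook facts will be used. The first is the Neumann series bound: if $\|A-I\|\leqslant 1-\sigma$ with $\sigma>0$, then $A$ is invertible and $\|A^{-1}\|\leqslant1/\sigma$. The second is the mean value inequality [1, Section 8.5]: if a vector function $u$ and a real function $\varphi$ are continuous on $[\alpha,\beta]$ and differentiable on $(\alpha,\beta)$, with $\|u'\|\leqslant\varphi'$, then $\|u(\beta)-u(\alpha)\|\leqslant\varphi(\beta)-\varphi(\alpha)$.

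**Note.** By (2.3), $F$ is Lipschitz on bounded subsets of $\Omega_0$, so it extends continuously to $\overline{\Omega_0}$. By a *solution* we mean a zero of this extension. This makes explicit two points that are tacit in [5]. Uniqueness can only be asserted where the hypotheses control $F$. Also, if $r_1=r_2$, the iterates may converge to a boundary point, where continuity is needed (Example 3.1). If $\overline{B(x_0;r_1)}\subseteq\Omega_0$, as always happens in [5] when $r_1<r_2$, one may work in $\Omega_0$ throughout.

**Lemma 2.1.** *Assume (2.3). Let $x\in\Omega_0$ with $\|x-x_0\|\leqslant t$, and let $y=x+h\in\overline{\Omega_0}$. Then:*

(i) $\|G'(x)-I\|\leqslant1+p'(t)$.

(ii) *If $\|h\|\leqslant d$, then* $\|G(y)-G(x)-G'(x)h\|\leqslant p(t+d)-p(t)-p'(t)d$.

(iii) *If $\|y-x_0\|\leqslant\rho$ and $\rho>t$, then* $\displaystyle\|G(y)-G(x)\|\geqslant\frac{p(t)-p(\rho)}{\rho-t}\,\|h\|$.

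**Proof.** Each part follows from the mean value inequality. Recall that $p''$ is nondecreasing, and that $x+\lambda h\in\Omega_0$ for $0\leqslant\lambda<1$ because $\Omega_0$ is open and convex.

For (i), take $u(\lambda)=G'(x_0+\lambda(x-x_0))$ and $\varphi(\lambda)=p'(\lambda t)$ on $[0,1]$.

For (ii), take $u(\lambda)=G(x+\lambda h)-\lambda G'(x)h$ and $\varphi(\lambda)=p(t+\lambda d)-\lambda p'(t)d$. Both derivatives vanish at $0$, and $\|u''\|\leqslant\varphi''$ by (2.3). One application gives $\|u'\|\leqslant\varphi'$, and a second gives (ii).

For (iii), convexity of the norm gives $\|x+\lambda h-x_0\|\leqslant t+\lambda(\rho-t)$. So (i) bounds the derivative of $u(\lambda)=G(x+\lambda h)-\lambda h$, and

$$\|G(y)-G(x)-h\|\leqslant\|h\|\int_0^1\bigl[1+p'(t+\lambda(\rho-t))\bigr]\,\mathrm d\lambda=\|h\|-\frac{p(t)-p(\rho)}{\rho-t}\,\|h\|.$$

The triangle inequality finishes the proof. □

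We can now prove [5, Theorem 2.3]. That theorem assumes $B(x_0;m)\subseteq\Omega_0$, which implies the inclusion required below.

**Theorem 2.2.** *Suppose that (1.3) and (2.1) hold, that $p(m)\leqslant0$, and that $B(x_0;r_1)\subseteq\Omega_0$. Then the iterates (1.2) are well defined and converge to a solution $x^*\in\overline{B(x_0;r_1)}$. It is the only solution in $B(x_0;r_2)\cap\overline{\Omega_0}$ when $r_1<r_2$, and the only one in $\overline{B(x_0;r_1)}$ when $r_1=r_2$.*

**Proof.** *Convergence.* Let $s_n=\sum_{j<n}\|x_{j+1}-x_j\|$ be the length of the path $x_0,\dots,x_n$, so that $\|x_n-x_0\|\leqslant s_n$. We show by induction that $x_n$ is defined and

$$s_n<r_1,\qquad \|G(x_n)\|\leqslant p(s_n). \tag{2.4}$$

This is true for $n=0$. Assume it for $n$, and put $t=s_n$. Since $p'(t)<0$, part (i) of the lemma shows that $G'(x_n)$ has an inverse of norm at most $-1/p'(t)$. Thus $x_{n+1}$ is defined, and $d=\|x_{n+1}-x_n\|\leqslant-p(t)/p'(t)$. Together with strict convexity, this gives

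$$p(t)+p'(t)d\ \geqslant\ 0\ =\ p(r_1)\ >\ p(t)+p'(t)(r_1-t).$$

Hence $s_{n+1}=t+d<r_1$, and so $x_{n+1}\in\Omega_0$. As $G(x_n)+G'(x_n)(x_{n+1}-x_n)=0$, part (ii) yields

$$\|G(x_{n+1})\|\leqslant p(t+d)-[p(t)+p'(t)d]\leqslant p(s_{n+1}),$$

which completes the induction.

The whole path therefore has length $s=\lim s_n\leqslant r_1$, so $x_n$ converges to some $x^*\in\overline{B(x_0;r_1)}$. By (i), $\|G'(x_n)\|\leqslant2$. Hence $\|G(x_n)\|\leqslant2\|x_{n+1}-x_n\|\to0$, and $G(x^*)=0$.

*Uniqueness.* Let $y$ be any solution in the stated region, and put $\rho=\max\{r_1,\|y-x_0\|\}$. Then $\rho=r_1$ or $r_1<\rho<r_2$, so $p(\rho)\leqslant0<p(s_n)$. Part (iii) gives

$$\|y-x_n\|\leqslant(\rho-s_n)\cdot\frac{\|G(x_n)\|}{p(s_n)-p(\rho)}. \tag{2.5}$$

The first factor is at most $\rho$, and the second is at most $1$ by (2.4). If $s=\rho$, the first tends to $0$. Otherwise $s<r_1$ or $r_1<\rho$, so $p(s)>p(\rho)$ by (2.2), and the second tends to $0$. Thus $x_n\to y$, that is, $y=x^*$. □

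This completes the proof of the main theorem. The scalar Newton sequence played no part in it, but the error bound that [5] expresses through that sequence is easily recovered.

**Corollary 2.3.** *Under the hypotheses of Theorem 2.2, let $t_0=0$ and $t_{n+1}=t_n-p(t_n)/p'(t_n)$. Then $\|x_{n+1}-x_n\|\leqslant t_{n+1}-t_n$ and*

$$\|x^*-x_n\|\leqslant(r_1-t_n)\,\frac{\|\Gamma_0F(x_n)\|}{p(t_n)}\leqslant r_1-t_n,\quad n\geqslant0.$$

**Proof.** The induction step above is valid for any $t$ and $d$ such that

$$\|x_n-x_0\|\leqslant t<r_1,\qquad\|G(x_n)\|\leqslant p(t),\qquad\|x_{n+1}-x_n\|\leqslant d\leqslant-p(t)/p'(t).$$

Run it with $t=t_n$ and the largest admissible $d$, namely $t_{n+1}-t_n$. This gives the bound on the steps, as well as $\|x_n-x_0\|\leqslant t_n<r_1$ and $\|G(x_n)\|\leqslant p(t_n)$. Now apply Lemma 2.1(iii) with $x=x_n$, $y=x^*$, $t=t_n$ and $\rho=r_1$. □

The formula for $p$ hardly entered the argument, so other majorants may take its place.

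**Theorem 2.4.** *Let $f\in C^2[0,\infty)$ satisfy $f(0)>0$ and $f'(0)=-1$, with $f''$ nondecreasing and positive on $(0,\infty)$. In place of (1.3) and (2.1), assume*

$$\|\Gamma_0F(x_0)\|\leqslant f(0),\qquad\|\Gamma_0F''(x)\|\leqslant f''(\|x-x_0\|)\quad(x\in\Omega_0).$$

*Suppose that $f$ has a positive zero, let $r_1\leqslant r_2$ be its smallest and largest zeros, and let $B(x_0;r_1)\subseteq\Omega_0$. Then the conclusions of Theorem 2.2 and Corollary 2.3 hold with $f$ in place of $p$.*

**Proof.** The function $f$ is strictly convex and tends to infinity, so $r_1$ and $r_2$ exist and (2.2) holds for $f$. Besides (2.2) and (2.3), the proofs above used only strict convexity, $p'(0)=-1$ and the monotonicity of $p''$. □

In particular, suppose that (2.1) holds and that the right side of (1.3) is replaced by $k\|x-x_0\|^\nu$, with $\nu\geqslant0$. If the function

$$f(t)=a-t+\frac b2t^2+\frac{k\,t^{\nu+2}}{(\nu+1)(\nu+2)}$$

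has a positive zero and $B(x_0;r_1)\subseteq\Omega_0$, then Theorem 2.4 applies. This gives the second convergence theorem of Gutiérrez [5, Theorem 2.6].

## 3. Examples and concluding remarks

Both examples have $X=Y=\mathbb R$, $x_0=0$, $a=\frac23$, $b=0$ and $k=2$. Thus

$$p(t)=\tfrac13(t-1)^2(t+2),\qquad r_1=r_2=m=1.$$

**Example 3.1.** Let $F=p$ on $\Omega_0=(-1,1)$. All the hypotheses of [5, Theorem 2.3] hold, but $F$ has no zero in $\Omega_0$. The iterates increase to the boundary point $1$, where the continuous extension vanishes. So a convention like the one in the Note is needed for the theorem to be true. Here $s=\rho=1$. The second factor in (2.5) always equals $1$, and the first tends to $0$.

**Example 3.2.** Let $F(x)=\frac23-x$ on the same interval. Now $x_n=\frac23$ for $n\geqslant1$, so $s=\frac23<\rho=1$. The first factor in (2.5) stays at $\frac13$, and the second vanishes. Thus the length of the path need not reach $r_1$, and both alternatives in the uniqueness argument occur.

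The first example also shows why (2.5) is written at $x_n$ and not at $x^*$. At a double root the slope in Lemma 2.1(iii) degenerates as $t\to\rho=r_1$, so a direct comparison of two solutions may give no information. At $x_n$ the slope is still of order $r_1-s_n$, while the residual is at most of order $(r_1-s_n)^2$. This is what makes a second induction unnecessary.

Table 1 compares the work done in the three proofs. All of them use estimates like Lemma 2.1(i) and (ii). The only further estimate needed here is (iii), which is the integral of (i). The cited results of [4] are stated for the quadratic majorant, and some of them also serve there to obtain rates of convergence.

**Table 1.** Steps beyond the basic Taylor estimates

| Task | Gutiérrez [5] | Ferreira and Svaiter [4] | This paper |
|---|---|---|---|
| Convergence of the scalar Newton sequence | Quoted | Proposition 3, Corollary 4 | Not needed |
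| Control of the iterates | Derivative of the Newton map, bounded and integrated at each step | Induction on invariant sets (Lemma 7, Proposition 8) | Induction (2.4) |
| Uniqueness in $\overline{B(x_0;r_1)}$ | Further estimate, by the technique of [6] | Second induction (Proposition 9, Corollary 10) | Inequality (2.5) |
| Uniqueness in $B(x_0;r_2)$ | Separate estimate with exponents $2^n$, by the technique of [6] | Exclusion of an annulus (Corollary 12) | The same inequality |

Finally, the simplification carries over to the classical Kantorovich theorem. Suppose that $F$ is differentiable only once, that $\Gamma_0F'$ is Lipschitz on $\Omega_0$ with constant $c>0$, and that $\|\Gamma_0F(x_0)\|\leqslant a$ with $0<2ac\leqslant1$. Take $p(t)=a-t+\frac c2t^2$ and assume $B(x_0;r_1)\subseteq\Omega_0$. Parts (i) and (ii) of Lemma 2.1 become the standard bounds $ct$ and $\frac c2d^2$, and (iii) follows from (i) as before. The proof of Theorem 2.2 then applies unchanged, including the case $2ac=1$.

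## References

[1] J. Dieudonné, *Foundations of Modern Analysis* (Academic Press, New York, 1960).

[2] J.A. Ezquerro, D. González and M.A. Hernández, A general semilocal convergence result for Newton's method under centered conditions for the second derivative, *ESAIM Math. Model. Numer. Anal.* **47** (2013) 149–167.

[3] O.P. Ferreira and B.F. Svaiter, Kantorovich's majorants principle for Newton's method, *Comput. Optim. Appl.* **42** (2009) 213–229.

[4] O.P. Ferreira and B.F. Svaiter, Kantorovich's theorem on Newton's method, arXiv:1209.5704.

[5] J.M. Gutiérrez, A new semilocal convergence theorem for Newton's method, *J. Comput. Appl. Math.* **79** (1997) 131–145.

[6] Z. Huang, A note on the Kantorovich theorem for Newton iteration, *J. Comput. Appl. Math.* **47** (1993) 211–217.

[7] L.V. Kantorovich and G.P. Akilov, *Functional Analysis* (Pergamon, Oxford, 1982).

[8] G. Lecerf and J. Saadé, A short survey on Kantorovich-like theorems for Newton's method, *ACM Commun. Comput. Algebra* **50** (2016) 1–11.

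[9] X. Wang, Convergence of Newton's method and inverse function theorem in Banach space, *Math. Comp.* **68** (1999) 169–186.

[10] T. Yamamoto, A method for finding sharp error bounds for Newton's method under the Kantorovich assumptions, *Numer. Math.* **49** (1986) 203–220.
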